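\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\bd{\mathbf{d}}
\def\eps{\varepsilon}
\def\diam{\operatorname{diam}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\title{Source Geometry and the Minimax Rate of\\ Cluster-Structured Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for multi-source transfer learning usually describe each source by its distance to the target. Yin et al.\ (2026) sharpened such bounds for sparse generalized linear models by using the cluster that contains the target, under a condition that limits covariance shift. We remove that condition and show that the distances \emph{among the sources} then matter as well. For an arbitrary matrix of pairwise $\ell_1$ bounds and arbitrary sample sizes, we give an explicit formula for the minimax $\ell_2$ error in high dimension. The formula is exact up to constants for every cluster hierarchy with a bounded number of levels. For every other geometry it is exact up to an arbitrarily small power of the sparsity and the number of sources. It shows that clusters which do not contain the target can improve the rate by a polynomial factor. It also shows when the bound of Yin et al.\ remains attainable without their covariance condition, and when no estimator can attain it. When the condition is kept, we sharpen their bound to the minimax rate.
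\end{abstract}

\section{Introduction}\label{sec:intro}

A hospital with few records may improve its regression model by borrowing data from other facilities. These facilities differ in their coefficients and in the distribution of their covariates, and the two differences interact. A source with unusual covariate correlations can convert a small coefficient shift into an apparent effect on quite different predictors. If the source is small, its own data cannot reveal that this has happened. This paper asks how much can be transferred in that situation, and how the answer depends on the way the sources are grouped.

The basic rates for sparse transfer are due to \citet{li2022} for linear models and \citet{tian2023} for generalized linear models (GLMs). The closest work to ours is \citet{yin2026}. Their estimator, Trans-GLMC, inserts a fit on the target's cluster between the pooled fit and the target correction, and their Theorem~4.1 bounds its error by three terms. These analyses require the weighted covariance matrices of the facilities to be comparable in the $\ell_1$ operator norm. Bounded eigenvalues do not imply this. \citet{yin2026} give no lower bound.

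Several methods allow general covariate shift \citep{li2024,he2024a,he2026}; see also \citet{liu2025}. For example, \citet{he2024a} recover the unclustered rate when each of the $K$ sources has at least of order $K^2s\log p$ observations. Unequal distances to the target are treated by \citet{he2024b}. For Euclidean distances without sparsity, \citet{chak2026} express the minimax rate as a minimum over subsets of sources and study the cost of adaptation. Relations among tasks are used by \citet{richards2021} for joint sparse recovery on graphs and by \citet{duan2023} for clustered multi-task learning. To our knowledge, none of this work determines how source-to-source distances affect the minimax error at a sparse target.

We determine this dependence. It is described by one quantity, the \emph{fragmentation} $\omega(S)$ of a set $S$ of facilities. Roughly, $\omega(S)\le r$ means that around every member of $S$, and at every radius $h>r$, there are at least $(h/r)^2\log p$ observations from $S$. Theorem~\ref{thm:main} shows that the minimax error balances variance, distance to the target and fragmentation. Its upper bound has no covariance-shift condition, no separation between clusters and no sample-size condition. Theorem~\ref{thm:stable} shows that the covariance-shift condition has exactly one effect on the formula: it deletes the fragmentation term.

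The proofs build on known ideas. The estimator uses balancing weights in the tradition of \citet{zhang2014}, \citet{javanmard2014} and \citet{hirshberg2021}, and we analyze them by the small-ball method of \citet{mendelson2015}. Its coarse-to-fine order follows \citet{yin2026}. The lower bound hides a signal behind sparse correlations in the design, as \citet{cai2017} did for one coefficient in one linear regression. It also uses the ball-growing decomposition of \citet{linial1993}. The new steps are to balance at every node of a cluster tree at once, and to nest the hidden correlations across the scales of an arbitrary metric.

Section~\ref{sec:example} gives an example. Section~\ref{sec:method} defines the model, the rate and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The Supplement contains the remaining algorithmic details and all proofs.

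\section{Motivating Example: Clusters Away from the Target}\label{sec:example}

Take $n^3$ facilities with $n$ observations each, sparsity $s=n^{5/2}$ and dimension $p=n^{13}$. We ignore rounding and logarithms here. The target shares its coefficient vector with a cluster of $n^2$ facilities. The others form clusters of $n^a$ observations each, $1\le a\le3$, with a common vector inside each cluster. Any two vectors are within $\ell_1$ distance one.

The bounds on the distances to the target do not depend on $a$. The unclustered rate is $n^{-1/4}$. The bound of \citet{yin2026} is $n^{-3/4}$, provided their covariance condition holds. Without that condition, Theorem~\ref{thm:main} and Corollary~\ref{cor:two} show that the minimax error in linear or logistic regression is
\[
n^{-\min\{a/2,\;3/4\}} .
\]
So their bound is unattainable by any estimator if $a<3/2$. If $a\ge3/2$, it is attainable for all well-conditioned designs. The two cases differ only in the grouping of sources outside the target's cluster.

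\section{Cluster-Balanced Transfer Learning for GLMs}\label{sec:method}

\subsection{Notation and problem setup}

Write $L=\log p$ and let $\|\cdot\|$ be the Euclidean norm. For an integer $t\ge0$ let $\sigma_t(v)=\min_{\|z\|_0\le t}\|v-z\|$. Entries beyond the $t$ largest are at most $\|v\|_1/(t+1)$ in size, so
\begin{equation}\label{eq:stechkin}
\sigma_t(v)\le\|v\|_1/\sqrt{t+1}.
\end{equation}

Facility $0$ is the target and facilities $1,\dots,K$ are sources, with $K\ge1$. Facility $k$ supplies $n_k\ge1$ copies of $(x^{(k)},y^{(k)})\in\R^p\times\R$, and all observations are independent. Given $x^{(k)}$, the response has density
\[
f(y\mid\theta)=\exp\{y\theta-\psi(\theta)\},\qquad\theta=x^{(k)\top}\beta^{(k)},
\]
with respect to a fixed measure. A known dispersion can be absorbed by rescaling $y$ and $\psi$. For an integer $1\le s\le p$ and a pseudometric $\bd=(d_{ij})$ we assume
\begin{equation}\label{eq:class}
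\|\beta^{(0)}\|_0\le s,\qquad\|\beta^{(i)}-\beta^{(j)}\|_1\le d_{ij}\quad(0\le i,j\le K).
\end{equation}
Any array of pairwise bounds can be put in this form by taking shortest paths.

We call $\bd$ an \emph{$H$-level hierarchy} if it takes at most $H$ positive values and $d_{ij}\le d_{ik}\vee d_{kj}$ for all $i,j,k$. This describes clusters nested to depth $H$. The number of clusters and their sizes are unrestricted.

For a set $S$ of facilities put $n(S)=\sum_{k\in S}n_k$ and $D(S)=\max_{k\in S}d_{0k}$. Let $N$ be the total sample size and $B(i,h)=\{k:d_{ik}<h\}$. The \emph{fragmentation} of $S$ is
\begin{equation}\label{eq:omega}
\omega(S)=\max_{i,j\in S}\;d_{ij}\left\{\frac{L}{L\vee n\bigl(S\cap B(i,d_{ij})\bigr)}\right\}^{1/2}.
\end{equation}
It involves only distances inside $S$. The rate studied in this paper is
\begin{equation}\label{eq:rate}
\eps=\max_{t\in\{1,\dots,s\}}\eps(t),\qquad
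\eps(t)=\min_{S\ne\emptyset}\;\max\left\{\sqrt{\frac{tL}{n(S)}},\;\frac{D(S)}{\sqrt t},\;\omega(S)\right\}.
\end{equation}
Let $S_t$ attain the minimum. It need not contain the target. Let $\eps_0$ be defined like $\eps$, with $\omega(S)$ deleted.

\subsection{The Trans-GLMC bound}

Suppose all sources in use are within $d_{\mathcal A}$ of the target. Suppose also that the target's cluster has $N_{\mathcal C}$ observations in total and lies within $d_{\mathcal C}$ of the target. Theorem~4.1 of \citet{yin2026} bounds the error of Trans-GLMC by a multiple of
\begin{equation}\label{eq:yin}
\sqrt{\frac{sL}{N}}
+\left\{d_{\mathcal A}\wedge d_{\mathcal A}^{1/2}\Bigl(\frac L{N_{\mathcal C}}\Bigr)^{1/4}\right\}
+\left\{d_{\mathcal C}\wedge d_{\mathcal C}^{1/2}\Bigl(\frac L{n_0}\Bigr)^{1/4}\right\}.
\end{equation}
That theorem takes the cluster as known. Besides the covariance condition, it assumes $n_0\gtrsim L$, $N_{\mathcal C}-n_0\gtrsim sL$ and $d_{\mathcal A}\ll\sqrt{n_0/L}$.

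\subsection{The balanced estimator}\label{sec:est}

For an $H$-level hierarchy set $r=2\eps$. For a general $\bd$, choose an integer $H\ge1$ and set $r=96s^{1/(2H)}\eps$. If $r>1$, output zero. Otherwise proceed as follows.

An \emph{$r$-tree} on $S$ is a tree of subsets with root $S$ and depth at most $H$, in which the children of a node partition that node. Its leaves, called \emph{cells}, have diameter at most $r$. Every node $G\ne S$, with parent $G'$, satisfies
\begin{equation}\label{eq:tree}
n(G)\ge L,\qquad\diam(G')\le r\sqrt{n(G)/L}.
\end{equation}

The estimator runs in stages, starting from $b=0$, $t=s$ and $R=\kappa$, where $\kappa$ is the constant of Section~\ref{sec:assume}. A stage uses $S=S_t$, $D=D(S)$ and an $r$-tree on $S$. It also uses two fresh samples $I_1,I_2$ from $S$, of common size $M\asymp n(S)$, with equally many observations from any given cell. Section~\ref{sec:alg} constructs the trees and the samples.

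Let $\mathcal V$ be the set of arrays $v=(v_c)$ of vectors in $\R^p$, indexed by cells, such that
\begin{equation}\label{eq:V}
v_c=\sum_{G\supseteq c}\delta_G,\qquad\|\delta_G\|_1\le(R+1)\,r\sqrt{n(G)/L},\qquad\|v_c\|\le R+2\kappa
\end{equation}
for some vectors $\delta_G$ indexed by nodes. This set is compact, convex and symmetric. Write $v_i=v_c$ if observation $i$ lies in cell $c$. Let $\mu=\psi'$, with the modification in Section~\ref{sec:assume} for case (ii), and let $\phi(a)=(a\wedge1)\vee(-1)$. For each support of size at most $2t$, take a $1/2$-net of its unit sphere with at most $5^{2t}$ points. Let $\mathcal U$ be the union of these nets.

\begin{itemize}
\item[\bf Step 1.] (Pilot fit.) Let $\hat v$ minimize over $\mathcal V$ the criterion
\[
Q(v)=\sup_{w\in2\mathcal V}\Bigl|\frac1M\sum_{i\in I_1}\phi(x_i^\top w_i)\bigl\{y_i-\mu\bigl(x_i^\top(b+v_i)\bigr)\bigr\}\Bigr|.
\]
For $i\in I_2$ put $\hat\theta_i=x_i^\top(b+\hat v_i)$, $\tilde x_i=\mu'(\hat\theta_i)x_i$ and $\tilde y_i=y_i-\mu(\hat\theta_i)+\tilde x_i^\top\hat v_i$.
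\item[\bf Step 2.] (Balancing on the tree.) Let $C_0$ be a large constant. For each $u\in\mathcal U$, choose $a(u)\in[-C_0,C_0]^{I_2}$ to minimize
\[
\sup_{v\in\mathcal V}\frac1M\sum_{i\in I_2}(u-a_i\tilde x_i)^\top v_i,
\]
and set $T(u)=M^{-1}\sum_{i\in I_2}a_i(u)\tilde y_i$.
\item[\bf Step 3.] (Sparse update.) Let $(\hat z,\hat\delta)$ minimize $\max_{u\in\mathcal U}|T(u)-u^\top(z+\delta)|$ subject to $\|z\|_0\le t$, $\|z\|\le R$ and $\|\delta\|_1\le D$. Replace $(b,t,R)$ by $(b+\hat z,\lfloor D^2/r^2\rfloor,2R)$.
\item[\bf Output.] When $t=0$, return $\hat\beta=b$.
\end{itemize}

The pilot fit is only accurate to order $\sqrt r$. Balancing leaves a bias of the order of its square.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}\label{sec:assume}

Fix a constant $\kappa\ge2$.

\begin{assumption}[Covariates and coefficients]\label{as:x}
For every $k$ and every $a\in\R^p$, $\E\exp(a^\top x^{(k)})\le\exp(\kappa\|a\|^2/2)$ and $\E(a^\top x^{(k)})^2\ge\|a\|^2/\kappa$. Also $\|\beta^{(k)}\|\le\kappa$.
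\end{assumption}

\begin{assumption}[Cumulant]\label{as:psi}
The function $\psi$ is finite on $\R$ and $\psi''>0$. Either (i) $\psi''\le\kappa$ on $\R$; or (ii) almost surely $\|x^{(k)}\|_\infty\le\kappa$ and $x^{(k)\top}\beta^{(k)}\in\Theta$ for all $k$, where $\Theta$ is a given closed interval and $\psi''\le\kappa$ within distance $1/\kappa$ of $\Theta$.
\end{assumption}

Case (i) covers linear and logistic regression, and case (ii) covers Poisson regression. In case (ii), $\mu$ denotes the continuously differentiable function that equals $\psi'$ on $\Theta$ and is affine on each side of $\Theta$. Let $\ell(w;x,y)=\bar\psi(x^\top w)-yx^\top w$, where $\bar\psi'=\mu$.

These assumptions correspond to Assumptions 4.1--4.3 of \citet{yin2026}. We add the Euclidean bound on the coefficients, which keeps the curvature of a loss such as the logistic one away from zero. Let $\mathcal P(s,\bd)$ be the class of distributions that satisfy \eqref{eq:class} and Assumptions~\ref{as:x}--\ref{as:psi}. The next assumption is \emph{not} used in the main theorem.

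\begin{assumption}[Stable pooling]\label{as:pool}
For every set $S=\{k:d_{0k}\le h\}$ with $h\ge0$, the minimizer $\beta^S$ of $\sum_{k\in S}n_k\E\ell(w;x^{(k)},y^{(k)})$ satisfies $\|\beta^S-\beta^{(0)}\|_1\le\kappa D(S)$.
\end{assumption}

This is the consequence of their Assumption~4.4 that \citet{yin2026} use, both for the full pool and for the target's cluster. With their weighted covariance matrices, the score equation reads $\widetilde\Sigma(\beta^S-\beta^{(0)})=\sum_{k\in S}\{n_k/n(S)\}\widetilde\Sigma_k(\beta^{(k)}-\beta^{(0)})$, and they bound $\|\widetilde\Sigma^{-1}\widetilde\Sigma_k\|_1$.

Throughout, $c,C,p_0$ and the constants hidden in $\lesssim$ depend only on $\kappa,\psi,\Theta$ and on $H$ or $\eta$. We assume $p\ge p_0$.

\subsection{The minimax estimation error}

\begin{theorem}[Minimax rate under unrestricted covariance shift]\label{thm:main}
Let $\bd$ be an $H$-level hierarchy.
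\begin{enumerate}
\item[(a)] For every distribution in $\mathcal P(s,\bd)$, with probability at least $1-p^{-1}$,
\[
\|\hat\beta-\beta^{(0)}\|\le C(\eps\wedge1).
\]
\item[(b)] In case (i) of Assumption~\ref{as:psi}, if $Ns\le p^{1-1/\kappa}$, then
\[
\inf_{\tilde\beta}\sup_{\mathcal P(s,\bd)}\P\bigl\{\|\tilde\beta-\beta^{(0)}\|\ge c(\eps\wedge1)\bigr\}\ge\frac12 .
\]
This holds already for Gaussian designs with covariance eigenvalues in $[1/2,2]$.
\end{enumerate}
For an arbitrary pseudometric $\bd$ and any fixed $\eta>0$, take $H=\lceil2/\eta\rceil$ in the estimator. Then (a) holds with $Cs^\eta$ in place of $C$, and (b) holds with $c(sK)^{-\eta}$ in place of $c$.
\end{theorem}

If $\eps\le1$ then $s\le N$, and always $K\le N$. The theorem therefore identifies the exponent of the minimax error in $N$ for every geometry.

\begin{theorem}[Minimax rate under stable pooling]\label{thm:stable}
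Suppose $d_{01},\dots,d_{0K}$ take at most $H$ positive values. Consider the distributions in $\mathcal P(s,\bd)$ that satisfy Assumption~\ref{as:pool}. An estimator computed from at most $H+1$ convex programs has error at most $C(\eps_0\wedge1)$ with probability at least $1-p^{-1}$. In case (i), if $s\le p^{1-1/\kappa}$, the lower bound of Theorem~\ref{thm:main}(b) holds on this class with $\eps_0$ in place of $\eps$.
\end{theorem}

The rate $\eps_0$ depends on $\bd$ only through the distances to the target. Thus it is covariance shift that makes the other distances relevant.

\begin{remark}[Sources without clusters]
Suppose $n(S\cap B(i,h))\gtrsim n(S)(h/\diam S)^2$ for all $i\in S$ and $0<h\le\diam S$. This holds for equally sized facilities evenly spaced on a segment or a square grid. Then $\omega(S)\lesssim D(S)\sqrt{L/n(S)}$, which is the product of the other two terms in \eqref{eq:rate}. Fragmentation is then negligible whenever those terms are at most one, although there are no clusters to detect.
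\end{remark}

\subsection{Comparison with Trans-GLMC}

Put $\Phi(h,n)=h\wedge h^{1/2}(L/n)^{1/4}\wedge(sL/n)^{1/2}$.

\begin{corollary}[One layer of clusters]\label{cor:two}
Let $d_{ij}=d_{\mathcal C}$ for distinct facilities in the same cluster, and $d_{ij}=d_{\mathcal A}>d_{\mathcal C}$ for facilities in different clusters. Suppose each source has at least $m_1$ observations, and each cluster without the target has at least $m_2$. Put $\omega_1=d_{\mathcal C}\sqrt{1\wedge(L/m_1)}$ and $\omega_2=d_{\mathcal A}\sqrt{1\wedge(L/m_2)}$. Then
\begin{align}
\eps_0&\asymp\sqrt{sL/N}+\Phi(d_{\mathcal A},N_{\mathcal C})+\Phi(d_{\mathcal C},n_0),\label{eq:e0}\\
\eps&\lesssim\eps_0+\bigl\{\omega_1\wedge\sqrt{sL/n_0}\bigr\}+\bigl\{\omega_2\wedge\sqrt{sL/N_{\mathcal C}}\bigr\}.\label{eq:e1}
\end{align}
The last term can be omitted if there are only two clusters. The two sides of \eqref{eq:e1} have the same order if all sources have size $m_1\le n_0$ and all clusters without the target have size $m_2\le N_{\mathcal C}$.
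\end{corollary}

There are three consequences. First, under stable pooling, the minimax rate \eqref{eq:e0} improves \eqref{eq:yin} by capping both bias terms. It needs none of the three sample-size conditions listed after \eqref{eq:yin}.

Second, the same rate is attained with no covariance condition as soon as
\[
m_1\gtrsim d_{\mathcal C}\sqrt{n_0L}\qquad\text{and}\qquad m_2\gtrsim d_{\mathcal A}\sqrt{N_{\mathcal C}L}.
\]
With two clusters only the first inequality is needed. In the range $d_{\mathcal C}\ll\sqrt{n_0/L}$ considered by \citet{yin2026}, it allows every source to be much smaller than the target.

Third, for smaller sources or clusters the extra terms in \eqref{eq:e1} can dominate, as in Section~\ref{sec:example}, and then no estimator avoids them.

\section{Discussion}\label{sec:disc}

Clustering plays two roles in transfer learning. The target's cluster supplies data with small bias, which is the role used by Trans-GLMC. Every other cluster supplies a larger sample in which a shared coefficient shift can be separated from the signal. The fragmentation measures this second effect.

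The results have limits. Steps 2 and 3 search over sparse directions, so we make no claim of polynomial running time for Theorem~\ref{thm:main}. The estimators use $s$ and $\bd$. The last remark of the Supplement removes this requirement at the price of a target validation error, and we do not claim that this price is optimal. The lower bound of Theorem~\ref{thm:main} requires bounded $\psi''$ and $Ns\le p^{1-1/\kappa}$. Finally, we do not know whether the factors $s^\eta$ and $(sK)^\eta$ can be removed for general metrics.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\numberwithin{equation}{section}

\section{Algorithmic Details}\label{sec:alg}

Assume $r\le1$. By \eqref{eq:rate}, each $S=S_t$ satisfies
\begin{equation}\label{eq:St}
n(S)\ge tL/r^2,\qquad D(S)\le\eps\sqrt t\le r\sqrt t,\qquad\omega(S)\le\eps.
\end{equation}
Suppose $i\in S$ and $S\not\subseteq B(i,h)$. Applying \eqref{eq:omega} to the nearest $j\in S$ outside this ball gives
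\begin{equation}\label{eq:mass}
L\vee n\bigl(S\cap B(i,h)\bigr)\ge Lh^2/\eps^2.
\end{equation}

\subsection{Trees}

For an $H$-level hierarchy, split each node $G'$ of diameter $h>r$ into the sets $S\cap B(i,h)$, $i\in G'$. These sets partition $G'$ and have smaller diameter, so the depth is at most $H$. Inequality \eqref{eq:mass} gives \eqref{eq:tree}.

For a general $\bd$, put $\tau=8s^{1/(2H)}$, so that $r=12\tau\eps$, and let $h_j=8\eps\tau^j$ for $0\le j\le H$. Set $Z_{-1}=S$. Let $Z_j$ be a maximal subset of $Z_{j-1}$ with pairwise distances at least $h_j$, and link each point of $Z_{j-1}$ to a nearest point of $Z_j$. The descendants in $S$ of a point $z\in Z_j$ form its level-$j$ block. Since $h_H>2\eps\sqrt s\ge\diam S$, the only block at level $H$ is $S$.

Each facility is within $h_0+\dots+h_j\le8h_j/7$ of its level-$j$ ancestor. So level-$j$ blocks have diameter at most $3h_j$, which is at most $r$ when $j=0$. If $k\in S$ and $d_{kz}<h_j/4$, the level-$(j-1)$ ancestor of $k$ is within $h_j/4+h_j/7<h_j/2$ of $z$, and is therefore linked to $z$. Hence the block $G$ of $z$ contains $S\cap B(z,h_j/4)$. If $G\ne S$, then \eqref{eq:mass} gives $n(G)\ge Lh_j^2/(16\eps^2)\ge4L$. The block above $G$ has diameter at most $3\tau h_j\le r\sqrt{n(G)/L}$. The distinct blocks thus form an $r$-tree.

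\subsection{Stages and samples}\label{sec:stages}

The sequence of values of $t$ is deterministic, and there are at most $H+1$ stages. For a hierarchy, a stage with radius $D$ has a successor only if $D>0$, and the next radius is at most $\eps D/r=D/2$. Only $H+1$ radii are possible. For a general $\bd$, each stage divides $t$ by at least $(r/\eps)^2>s^{1/H}$.

Let each cell $c$ of each stage request $2m_c$ of its own observations, where $m_c=\lfloor n(c)/(2H+2)\rfloor$. An observation belongs to at most one cell per stage. So any collection of cells contains at least $\sum_c n(c)/(H+1)\ge\sum_c2m_c$ distinct observations. By Hall's marriage theorem, all requests can be met by disjoint sets chosen without looking at the data. Put $m_c$ observations in $I_1$ and $m_c$ in $I_2$. Since $n(c)\ge L\ge2H+2$ for $p\ge p_0$, we get $M\ge n(S)/(4H+4)$.

\section{Technical Lemmas}

Let $\nu=y-\mu(x^\top\beta^{(k)})$ be the noise in an observation from facility $k$. Assumption~\ref{as:psi} gives $\E(e^{\lambda\nu}\mid x)\le e^{\kappa\lambda^2/2}$ for $|\lambda|\le1/\kappa$, and for all $\lambda$ in case (i). So $\nu$ is sub-exponential given $x$, and in both cases each coordinate of $\nu x$ is sub-exponential, with norms at most $C$. Since $\psi'''$ is a third central moment, it is bounded on $\R$ in case (i) and on $\Theta$ in case (ii). Hence $0<\mu'\le\kappa$ and $\mu'$ is $C$-Lipschitz on $\R$.

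The Paley--Zygmund inequality for $(x^\top v)^2$ and Chebyshev's inequality for $x^\top w$ give the following. For each constant $R_0$ there are constants $c,T_0>0$ such that, at every facility,
\begin{equation}\label{eq:small}
\P\bigl\{|\phi(x^\top v)|\ge c\|v\|,\ |x^\top w|\le T_0\bigr\}\ge c\qquad\text{whenever }\|v\|,\|w\|\le R_0 .
\end{equation}
Below, ``with high probability'' means with probability at least $1-Cp^{-3}$.

\begin{lemma}[Uniform deviation on a tree]\label{lem:unif}
Let $r\le1$ and $n(S)\ge L/r^2$. Consider a tree of nested partitions of $S$, of depth at most $H$, whose nodes satisfy $n(G)\ge L$. Let $\mathcal W$ consist of arrays $w_c=\sum_{G\supseteq c}\delta_G$ with $\|\delta_G\|_1\le Cr\sqrt{n(G)/L}$. Fix a set $I$ of $M\ge c\,n(S)$ observations from $S$. For $i\in I$, let the function $F_i$ and the number $W_i$ depend only on observation $i$. Suppose that $F_i(0)=0$, that $F_i$ is $W_i$-Lipschitz and bounded by $W_i$, and that $W_i$ and each coordinate of $W_ix_i$ have sub-exponential norm at most $C$. Then, with high probability,
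\[
\sup_{w\in\mathcal W}\Bigl|\frac1M\sum_{i\in I}\bigl\{F_i(x_i^\top w_i)-\E F_i(x_i^\top w_i)\bigr\}\Bigr|\lesssim r .
\]
\end{lemma}

\begin{proof}
Let $\varsigma_i$ be independent random signs, and let $I_G$ be the part of $I$ that lies in $G$. By symmetrization and the contraction inequality \citep[Theorem~4.12]{ledoux1991}, the expected supremum is at most
\[
\frac CM\sum_Gr\sqrt{\frac{n(G)}L}\;\E\Bigl\|\sum_{i\in I_G}\varsigma_iW_ix_i\Bigr\|_\infty
\lesssim\frac rM\sum_G\sqrt{\frac{n(G)}L}\bigl(\sqrt{n(G)L}+L\bigr)\lesssim\frac rM\sum_Gn(G)\lesssim r .
\]
Here we used Bernstein's inequality for each coordinate, then $n(G)\ge L$, then $\sum_Gn(G)\le(H+1)n(S)$.

The Doob martingale of the supremum has $i$th increment bounded by $(W_i+\E W_i)/M$. The increments are thus conditionally sub-exponential with norm $O(1/M)$. Bernstein's inequality for martingales bounds the deviation from the mean by $C(\sqrt{L/M}+L/M)\lesssim r$ with high probability.
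\end{proof}

The next lemma measures how well one observation conceals a direction $v$. The Hermite argument in its proof is familiar from \citet{diakonikolas2017}.

\begin{lemma}[A hidden direction]\label{lem:hide}
Assume $\psi''\le\kappa$ on $\R$. The following holds for all $\gamma>0$ that are small enough in terms of $\kappa$. Let $\theta$ and $\tau$ be functions of a random element $\Xi$, where $\tau$ is centered Gaussian with variance at most $4\gamma^2$. Let $|\alpha|\le\gamma$. Let the vector $\xi$ and the scalar $Z$ be standard Gaussian, with $\Xi,\xi,Z$ independent. For a unit vector $v$ define two laws of $(\Xi,X,y)$ by
\begin{align*}
P_v:&\quad X=\xi-\tau v,\qquad y\sim f(\cdot\mid\theta+\alpha v^\top\xi),\\
P_*:&\quad X=\xi,\qquad\qquad\ \, y\sim f(\cdot\mid\theta+\alpha Z).
\end{align*}
If $v^\top v'\ge0$, then
\[
\E_*\Bigl(\frac{dP_v}{dP_*}\,\frac{dP_{v'}}{dP_*}\Bigr)\le1+\frac{v^\top v'}{2\kappa}.
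\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density. The likelihood ratio equals $g(v^\top X)$, where
\[
g(w)=\frac{\varphi(w+\tau)}{\varphi(w)}\cdot\frac{f(y\mid\theta+\alpha(w+\tau))}{\E_Zf(y\mid\theta+\alpha Z)} .
\]
Under $P_*$, the vector $X$ is standard Gaussian and independent of $(\Xi,y)$. Also $\int g\varphi=1$ for each $(\Xi,y)$. Let $g_n$ be the coefficients of $g$ in the orthonormal Hermite basis. Given $(\Xi,y)$,
\[
\E_X\,g(v^\top X)g(v'^\top X)=\sum_{n\ge0}g_n^2(v^\top v')^n\le1+(v^\top v')\Bigl(\int g^2\varphi-1\Bigr).
\]
It remains to show that $\E_*g(v^\top X)^2=\E_vg(v^\top X)$ is at most $1+1/(2\kappa)$.

Jensen's inequality gives $\E_Zf(y\mid\theta+\alpha Z)\ge f(y\mid\theta)e^{-\kappa\alpha^2/2}$. Moreover,
\[
\int\frac{f(y\mid\theta+a)^2}{f(y\mid\theta)}=\exp\{\psi(\theta+2a)-2\psi(\theta+a)+\psi(\theta)\}\le e^{\kappa a^2}.
\]
Under $P_v$, the variable $Z'=v^\top X+\tau$ is standard normal and independent of $\Xi$. Therefore
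\[
\E_vg(v^\top X)\le e^{\kappa\gamma^2/2}\,\E\exp\bigl(-Z'\tau+\tau^2/2+\kappa\gamma^2Z'^2\bigr).
\]
With $Z''$ an independent standard normal variable, the expectation on the right is at most $\E\exp(2\gamma|Z'Z''|+2\gamma^2Z''^2+\kappa\gamma^2Z'^2)$. This tends to one as $\gamma\to0$, by dominated convergence.
\end{proof}

\section{Proofs}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}

If $r>1$, the zero estimator has error at most $\kappa$, which suffices. Let $r\le1$. Consider one stage and condition on the samples of the earlier stages. By construction $\|\beta^{(0)}-b\|\le R$. Suppose that
\begin{equation}\label{eq:inv}
\sigma_t(\beta^{(0)}-b)\lesssim r,
\end{equation}
which is true at the first stage. We show that, with high probability,
\begin{equation}\label{eq:goal}
\beta^{(0)}-(b+\hat z)=\delta'+e',\qquad\|\delta'\|_1\lesssim D,\quad\|e'\|\lesssim r .
\end{equation}
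By \eqref{eq:stechkin}, this gives \eqref{eq:inv} for the next value $t=\lfloor D^2/r^2\rfloor$. After at most $H+1$ stages we have $t=0$, and \eqref{eq:inv} reads $\|\hat\beta-\beta^{(0)}\|\lesssim r$. Both upper bounds follow.

\step{Step 1: The truth is close to $\mathcal V$.}
Write $\beta^{(0)}-b=z+e$, where $z$ keeps the $t$ largest entries. Then $\|z\|\le R$ and $\|e\|\lesssim r$. Choose a facility $k(G)$ in each node, and set
\[
\delta_S=z+\beta^{(k(S))}-\beta^{(0)},\qquad\delta_G=\beta^{(k(G))}-\beta^{(k(G'))}\quad(G\ne S).
\]
By \eqref{eq:St} and \eqref{eq:tree}, these vectors obey the bounds in \eqref{eq:V}. So the array $v^*_c=z+\beta^{(k(c))}-\beta^{(0)}$ belongs to $\mathcal V$.

If $k\in c$, then $\|\beta^{(k)}-b-v_c^*\|\le\|e\|+\diam(c)\lesssim r$. Put $\theta_i^*=x_i^\top(b+v_i^*)$. Since $\mu$ is Lipschitz and the covariates are sub-Gaussian, with high probability
\begin{equation}\label{eq:zeta}
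y_i=\mu(\theta_i^*)+\nu_i+\zeta_i,\qquad\frac1M\sum_{i\in I_1\cup I_2}|\zeta_i|\lesssim r .
\end{equation}

\step{Step 2: Error of the pilot fit.}
Lemma~\ref{lem:unif} with $F_i(a)=\nu_i\phi(a)$, together with \eqref{eq:zeta}, gives $Q(v^*)\lesssim r$. Taking $w=\hat v-v^*\in2\mathcal V$ in the definition of $Q$ yields
\[
\frac1M\sum_{i\in I_1}\phi(x_i^\top w_i)\bigl\{\mu(\theta_i^*+x_i^\top w_i)-\mu(\theta_i^*)\bigr\}\le Q(\hat v)+Q(v^*)\lesssim r .
\]
The function $\mu'$ is bounded below on $[-T_0-1,T_0+1]$. So the $i$th summand is at least $cF_i(x_i^\top w_i)$, where now $F_i(a)=\mathbf 1\{|\theta_i^*|\le T_0\}\phi(a)^2$. By \eqref{eq:small}, $\E F_i(x_i^\top w_i)\gtrsim\|w_i\|^2$ for each fixed $w\in2\mathcal V$. A second use of Lemma~\ref{lem:unif} gives, with high probability,
\begin{equation}\label{eq:pilot}
\frac1M\sum_{i\in I_2}\|\hat v_i-v_i^*\|^2=\frac1M\sum_{i\in I_1}\|\hat v_i-v_i^*\|^2\lesssim r .
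\end{equation}
The equality holds because the two samples have the same cell counts.

\step{Step 3: Linearization.}
Condition also on $I_1$, and assume \eqref{eq:pilot}. Since $\mu'$ is Lipschitz, for $i\in I_2$ we have
\begin{equation}\label{eq:lin}
\tilde y_i=\tilde x_i^\top v_i^*+\nu_i+\zeta_i+\zeta_i',\qquad|\zeta_i'|\le C\{x_i^\top(\hat v_i-v_i^*)\}^2 .
\end{equation}
The squares are independent and sub-exponential with bounded norm. By Bernstein's inequality, $M^{-1}\sum_{I_2}|\zeta_i'|\lesssim r+\sqrt{L/M}+L/M\lesssim r$ with high probability.

\step{Step 4: The weights balance.}
By the minimax theorem for bilinear functions on compact convex sets, the optimal value of the balancing program for $u$ equals
\[
\sup_{v\in\mathcal V}\frac1M\sum_{i\in I_2}\bigl(u^\top v_i-C_0|\tilde x_i^\top v_i|\bigr)
\le\sup_{v\in\mathcal V}\frac1M\sum_{i\in I_2}\bigl(\|v_i\|-C_0F_i(x_i^\top v_i)\bigr),
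\]
where $F_i(a)=\mu'(\hat\theta_i)|\phi(a)|$. The right side does not depend on $u$. By \eqref{eq:small}, $C_0\E F_i(x_i^\top v_i)\ge\|v_i\|$ on $\mathcal V$ when $C_0$ is large enough. Lemma~\ref{lem:unif} then bounds the right side by $Cr$ with high probability. Since $\pm v^*\in\mathcal V$,
\begin{equation}\label{eq:bal}
\max_{u\in\mathcal U}\Bigl|\frac1M\sum_{i\in I_2}\bigl(u-a_i(u)\tilde x_i\bigr)^\top v_i^*\Bigr|\lesssim r .
\end{equation}

\step{Step 5: The noise.}
The weights are bounded and do not depend on the responses in $I_2$. Also $\log|\mathcal U|\lesssim tL$. Condition on the covariates, and apply Bernstein's inequality and a union bound. With high probability,
\[
\max_{u\in\mathcal U}\Bigl|\frac1M\sum_{i\in I_2}a_i(u)\nu_i\Bigr|\lesssim\sqrt{\frac{tL}M}+\frac{tL}M\lesssim r .
\]
By Step 1, $M^{-1}\sum_{I_2}v_i^*=z+\bar\delta$ with $\|\bar\delta\|_1\le D$. Combining this with \eqref{eq:zeta}, \eqref{eq:lin} and \eqref{eq:bal} gives $\max_u|T(u)-u^\top(z+\bar\delta)|\lesssim r$.

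\step{Step 6: The update.}
The pair $(z,\bar\delta)$ is feasible in the sparse update. Hence $\max_u|u^\top(\hat z-z+\hat\delta-\bar\delta)|\lesssim r$. Let $A$ be the support of $\hat z-z$, which has at most $2t$ elements. The net on $A$ gives $\|\hat z-z+(\hat\delta-\bar\delta)_A\|\lesssim r$. Since $\beta^{(0)}-(b+\hat z)=z-\hat z+e$, we obtain \eqref{eq:goal} with $\delta'=(\hat\delta-\bar\delta)_A$. \qed

\subsection{A lower bound from peeling}

Let $0<\rho\le1$ and let $t\ge1$ be an integer. A \emph{$(\rho,t)$-peeling} with $J\ge0$ layers consists of sets
\[
B(0,\rho\sqrt t)=U_0\supseteq U_1\supseteq\dots\supseteq U_J,
\]
scales $h_j\in[\rho,\rho\sqrt t]$, and partitions $\mathcal F_j$ of $U_{j-1}\setminus U_j$ into groups. For $F\in\mathcal F_j$ let $F^+=\{k:d(k,F)<h_j\}$, where $d(k,F)=\min_{i\in F}d_{ik}$. We require:
\begin{itemize}
\item[(P1)] for each $j$, the sets $F^+$, $F\in\mathcal F_j$, are disjoint;
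\item[(P2)] $M_F:=n(F^+\cap U_{j-1})\le Lh_j^2/\rho^2$ for each $F\in\mathcal F_j$;
\item[(P3)] $n(U_J)\le tL/\rho^2$.
\end{itemize}

\begin{proposition}\label{prop:peel}
Assume $\psi''\le\kappa$ on $\R$. Suppose there is a $(\rho,t)$-peeling with $J\le H^2$ layers and $(J+1)t\le s$. Suppose also that $Ns\le p^{1-1/\kappa}$, or that $J=0$ and $s\le p^{1-1/\kappa}$. Then every estimator has error at least $c\rho$, with probability at least $1/2$, under some member of $\mathcal P(s,\bd)$ with Gaussian designs whose eigenvalues lie in $[1/2,2]$.
\end{proposition}

\begin{proof}
Fix $\gamma\le1/(4\kappa)$ small enough for Lemma~\ref{lem:hide}, and put $a_j=\gamma^j\rho$.

\step{Step 1: A prior on the coefficients.}
Take $J+1$ disjoint blocks of coordinates. Each consists of $t$ bins of $p_*=\lfloor p/s\rfloor$ coordinates. A \emph{random $q$-vector} in a block has one entry $q^{-1/2}$ in each of the first $q$ bins, at independent uniform positions, and is zero elsewhere.

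Let $u$ be a random $t$-vector in block $J+1$. For $F\in\mathcal F_j$, let $v_F$ be a random $q_j$-vector in block $j$, where $q_j=\lceil h_j^2/\rho^2\rceil\le t$. All these vectors are independent. Define
\begin{gather*}
\pi_0(k)=\bigl(1-d_{0k}/(\rho\sqrt t)\bigr)_+,\qquad\pi_F(k)=\bigl(1-d(k,F)/h_j\bigr)_+\quad(F\in\mathcal F_j),\\
w_j(k)=a_j\sum_{F\in\mathcal F_j}\pi_F(k)v_F\quad(j\le J),\qquad w_{J+1}(k)=a_{J+1}u,\qquad
\beta^{(k)}=\pi_0(k)\sum_{j=1}^{J+1}w_j(k).
\end{gather*}
By (P1), at most one term of $w_j(k)$ is nonzero. So $\|w_j(k)\|$ is nonrandom and at most $a_j$. It also follows that $\|\beta^{(0)}\|_0\le s$ and $\|\beta^{(k)}\|\le2\gamma$.

As a map into $\ell_1$, each $w_j$ with $j\le J$ has Lipschitz constant at most $2a_j\sqrt{q_j}/h_j\le2\sqrt2\gamma^j$. Moreover $\|\sum_jw_j(k)\|_1\le2\gamma\rho\sqrt t$, and $\pi_0$ has Lipschitz constant at most $1/(\rho\sqrt t)$. Hence $\|\beta^{(i)}-\beta^{(k)}\|_1\le6\gamma d_{ik}$, and \eqref{eq:class} holds.

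\step{Step 2: The designs.}
Each observation uses a fresh $\xi\sim N(0,I_p)$. If $k$ belongs to no group, set $x=\xi$. If $k\in F\in\mathcal F_j$, set
\[
x=\xi-(z_k^\top\xi)v_F,\qquad z_k=a_j^{-1}\sum_{l>j}w_l(k).
\]
Since $\|z_k\|\le2\gamma\le1/4$, the covariance eigenvalues lie in $[9/16,25/16]$. Since $v_F^\top\sum_lw_l(k)=a_j$, the linear predictor of this facility is
\begin{equation}\label{eq:cancel}
x^\top\beta^{(k)}=\pi_0(k)\sum_{l\le j}\xi^\top w_l(k).
\end{equation}
The signal $u$ and all later layers have cancelled. Formula \eqref{eq:cancel} also holds for $k\in U_J$, with $j=J+1$.

\step{Step 3: Removing one layer at a time.}
For $0\le j\le J$, define a joint law $P_j$ of $u$ and the data by two changes. In every predictor \eqref{eq:cancel}, replace each term $\xi^\top w_l(k)$ with $l\le j$ by $\|w_l(k)\|Z_l$, using fresh standard normal variables for each observation. For every facility outside $U_j$, set $x=\xi$. Then $P_0$ is the original law. Under $P_j$, the data from outside $U_j$ depend on none of the random vectors of Step 1.

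To compare $P_{j-1}$ with $P_j$, condition on $u$ and on the vectors of the layers after $j$. For $F\in\mathcal F_j$, the vector $v_F$ enters $P_{j-1}$ only through the $M_F$ observations from $F^+\cap U_{j-1}$. These sets are disjoint, and all other observations have the same law in both experiments.

For an observation from $k\in F^+\cap U_{j-1}$, let $\Xi$ consist of $Z_1,\dots,Z_{j-1}$ and the coordinates of $\xi$ outside block $j$. Revealing $\Xi$ can only increase total variation. The covariates outside block $j$ are the same function of $\Xi$ in both experiments, because $z_k$, if defined, is supported on blocks after $j$. Let $X$ denote the covariates in block $j$. Then $(\Xi,X,y)$ has the laws $P_{v_F}$ and $P_*$ of Lemma~\ref{lem:hide} in the two experiments. Here $\alpha=\pi_0(k)\pi_F(k)a_j$, while $\tau=z_k^\top\xi$ if $k\in F$ and $\tau=0$ otherwise.

Let $v_F'$ be an independent copy of $v_F$. Then $q_jv_F^\top v_F'$ is binomial with parameters $q_j$ and $1/p_*$. By (P2), $M_F/q_j\le L$. Averaging over the vectors of layer $j$ and using $e^x-1\le xe^x$, we find that the chi-square divergence satisfies
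\begin{align*}
1+\chi^2&\le\prod_{F\in\mathcal F_j}\E\exp\Bigl(\frac{M_Fv_F^\top v_F'}{2\kappa}\Bigr)
\le\prod_{F\in\mathcal F_j}\exp\Bigl\{\frac{q_j}{p_*}\bigl(e^{M_F/(2\kappa q_j)}-1\bigr)\Bigr\}\\
&\le\exp\bigl(Np^{1/(2\kappa)}/p_*\bigr)\le\exp\bigl(2p^{-1/(2\kappa)}\bigr).
\end{align*}
Summing total variation distances over the layers gives $\mathrm{TV}(P_0,P_J)\le1/4$ for $p\ge p_0$. This step is not needed when $J=0$.

\step{Step 4: Fano's inequality.}
Under $P_J$, only the facilities in $U_J$ carry information about $u$. Given the variables $Z_l$, one such observation has Kullback--Leibler divergence at most $\kappa a_{J+1}^2/2$ from its law with $u$ replaced by zero. By (P3), the mutual information between $u$ and the data is at most $\kappa\gamma^2tL/2$.

Two values of $u$ in one open ball of radius $1/2$ agree in more than $t/2$ bins. Such a ball therefore has prior mass at most $\pi^*=2^tp_*^{-t/2}$, and $\log(1/\pi^*)\ge tL/(4\kappa)$ for $p\ge p_0$. The distance form of Fano's inequality \citep{duchi2013} bounds the probability of locating $u$ to within less than $1/2$ by the mutual information plus $\log2$, divided by $\log(1/\pi^*)$. This is at most
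\[
2\kappa^2\gamma^2+\frac{4\kappa\log2}L\le\frac14 .
\]
The last block of $\beta^{(0)}$ is $a_{J+1}u$. Under $P_0$, every estimator therefore errs by at least $a_{J+1}/2$ with probability at least $1/2$. The same is then true at some point in the support of the prior.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}

\step{Step 1: Choice of scale.}
Let $t^*$ attain the maximum in \eqref{eq:rate}, and put $t=1\vee\lfloor t^*/(H^2+1)\rfloor$. Then $\eps(t)\ge\sqrt{t/t^*}\,\eps\gtrsim\eps$. In this proof let $r=(\eps(t)\wedge1)/2$. By the definition of $\eps(t)$,
\begin{equation}\label{eq:few}
D(S)\le r\sqrt t\ \text{ and }\ \omega(S)\le r\quad\Longrightarrow\quad n(S)\le tL/r^2 .
\end{equation}
If $t=1$, take $\rho=r/2$ and $J=0$. Then $\omega(U_0)\le\diam U_0\le r$, so (P3) holds and Proposition~\ref{prop:peel} finishes the proof. If $t>1$, then $(H^2+1)t\le s$, and it remains to construct a peeling with at most $H^2$ layers.

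\step{Step 2: Hierarchies.}
Take $\rho=r$, and let $h_1<\dots<h_J$ be the values of $\bd$ in $(\rho,\rho\sqrt t)$. The open balls of radius $h_j$ partition the facilities. Let $\mathcal F_j$ consist of their nonempty intersections with $U_{j-1}$ that hold fewer than $Lh_j^2/\rho^2$ observations. Remove these groups to obtain $U_j$. Each $F^+$ is the ball that contains $F$, so (P1) and (P2) hold.

A pair in $U_J$ at distance at most $\rho$ contributes at most $\rho$ to \eqref{eq:omega}. Any other pair $i,k\in U_J$ has $d_{ik}=h_j$ for some $j$, because $\diam U_0<\rho\sqrt t$. Layers $j,\dots,J$ remove what remains of whole balls of radius at least $h_j$, and $i$ survives. Hence $U_J\cap B(i,h_j)=U_{j-1}\cap B(i,h_j)$, and this set holds at least $Lh_j^2/\rho^2$ observations. So either $U_J$ is empty or $\omega(U_J)\le\rho$, and \eqref{eq:few} gives (P3). This proves part (b) for hierarchies.

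\step{Step 3: Ball growing.}
Now let $\bd$ be arbitrary. Put $\vartheta=(K+1)^{-1/H}$ and $\Lambda=1+4\vartheta^{-1}\log(K+1)$. We claim that, for any $h>0$, any set of facilities can be partitioned into $H$ families of groups with two properties. Groups in the same family are more than $2h$ apart. Each group $F$ contains a point $z$ with $\{k:d(k,F)<h\}\subseteq B(z,\Lambda h)$.

To form one family, pick an available point $z$, and let $A_i$ be the set of available points at distance at most $2hi$ from $z$. Take the least $i\ge0$ with $|A_{i+1}|<(1+\vartheta)|A_i|$. Then $(1+\vartheta)^i\le K+1$, so $2i+1\le\Lambda$. Make $A_i$ a group, defer the points of $A_{i+1}\setminus A_i$, and mark all of $A_{i+1}$ as unavailable. Repeat until no point is available.

The deferred points are the input for the next family. They form a fraction less than $\vartheta$ of the current input. Since $\vartheta^H(K+1)=1$, no point remains after $H$ families. This proves the claim.

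\step{Step 4: Peeling a general metric.}
Put $\tau=t^{1/(2H)}$, $\Lambda'=(H+1)\Lambda$, $\rho=r/(\Lambda'\tau)$ and $\lambda_l=\rho\tau^l$. Starting from $V_0=U_0$, define
\[
V_l=\bigl\{k\in V_{l-1}:\ n\bigl(V_{l-1}\cap B(k,\Lambda\lambda_l)\bigr)\ge L\lambda_l^2/\rho^2\bigr\},\qquad l=1,\dots,H .
\]
For $l=1,\dots,H$ in turn, apply Step 3 to $V_{l-1}\setminus V_l$ with $h=\lambda_l$, and use the resulting families as $H$ layers of scale $\lambda_l$. This gives $J=H^2$ layers, some possibly empty, with $U_J=V_H$. The separation gives (P1). Property (P2) holds because the center $z$ of each group of scale $\lambda_l$ lies in $V_{l-1}\setminus V_l$.

For (P3), assume $V_H\ne\emptyset$. Set $E_H=V_H$ and
\[
E_{l-1}=V_{l-1}\cap\bigcup_{k\in E_l}B(k,\Lambda\lambda_l).
\]
Then $E_H\subseteq\dots\subseteq E_0\subseteq U_0$. For each $l\ge1$, every $i\in E_0$ is within $l\Lambda\lambda_l$ of some $k\in E_l\subseteq V_l$. Therefore $E_0\cap B(i,\Lambda'\lambda_l)$ contains $V_{l-1}\cap B(k,\Lambda\lambda_l)$, and so holds at least $L\lambda_l^2/\rho^2$ observations.

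Consider a pair in $E_0$ at distance $h$. We have $h\le2\lambda_H\le\Lambda'\lambda_H$. If $h\le\Lambda'\lambda_1=r$, the pair contributes at most $r$ to \eqref{eq:omega}. Otherwise $\Lambda'\lambda_l<h\le\Lambda'\lambda_{l+1}$ for some $1\le l<H$, and it contributes at most $h\rho/\lambda_l\le r$. So $\omega(E_0)\le r$, and \eqref{eq:few} gives $n(U_J)\le n(E_0)\le tL/\rho^2$.

Proposition~\ref{prop:peel} now applies. For $H=\lceil2/\eta\rceil$ we have $\Lambda'\tau\lesssim(sK)^\eta$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

\step{Step 1: Stages.}
Put $r=2\eps_0$. We may assume that $r$ is below a small constant, since otherwise the zero estimator suffices. The minimizing sets for $\eps_0$ can be taken to be closed balls about the target. Use them with the schedule of Section~\ref{sec:est}. As in Section~\ref{sec:stages}, there are at most $H+1$ stages. It suffices to give a convex update for which \eqref{eq:inv} implies \eqref{eq:goal}.

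By \eqref{eq:small} and convexity, the excess population loss of facility $k$ at $w$ lies between $c(\|w-\beta^{(k)}\|-1)$ and $C\|w-\beta^{(k)}\|^2$. Comparison with $w=0$ shows that $\beta^S$ exists and $\|\beta^S\|\le C$.

Give each observation an independent uniform label in $\{1,\dots,H+1\}$. Stage $j$ uses the set $I$ of observations from $S$ with label $j$. The vectors $g_i=\E\nabla\ell(\beta^S;x_i,y_i)$ have bounded norm and sum to zero over all observations from $S$. By the bounded-differences inequality, with high probability $|I|\asymp n(S)$ and $\|\sum_{i\in I}g_i\|\lesssim\sqrt{n(S)L}\lesssim r|I|$. Condition on such labels and on the earlier stages.

\step{Step 2: The update.}
Write $\beta^S-b=z+e$, where $z$ keeps the $2t$ largest entries. Assumption~\ref{as:pool}, \eqref{eq:stechkin} and \eqref{eq:inv} give $\|e\|\lesssim r$. Also $\|z\|\le R$ for a constant $R$ that can be fixed in advance for each stage. Let
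\[
\hat z\in\mathop{\arg\min}_{\|z'\|\le R}\ \frac1{|I|}\sum_{i\in I}\ell(b+z';x_i,y_i)+\lambda\|z'\|_1,\qquad\lambda=\frac{C_1r}{\sqrt t}.
\]
By Step 1 and the Lipschitz property of $\mu$, the mean of the empirical gradient at $b+z$ has Euclidean norm $O(r)$. By Bernstein's inequality, its centered part has maximum norm at most $\lambda/2$ with high probability, if $C_1$ is large.

Let $\Delta=\hat z-z$, and let $\mathcal B\ge0$ be the first-order Taylor remainder of the empirical loss between $b+z$ and $b+\hat z$. Optimality gives
\[
\mathcal B+\tfrac12\lambda\|\Delta\|_1\le Cr\|\Delta\|+2\lambda\sqrt{2t}\,\|\Delta\|\lesssim r\|\Delta\| .
\]
If $\Delta\ne0$, the unit vector $w=\Delta/\|\Delta\|$ therefore satisfies $\|w\|_1\lesssim\sqrt t\le r\sqrt{n(S)/L}$. Since $\|\Delta\|\le2R$,
\[
\mathcal B\gtrsim\frac{\|\Delta\|^2}{|I|}\sum_{i\in I}\mathbf 1\{|x_i^\top(b+z)|\le T_0\}\,\phi(x_i^\top w)^2\ge\|\Delta\|^2(c-Cr).
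\]
The last inequality holds with high probability by \eqref{eq:small} and Lemma~\ref{lem:unif}, applied to the tree with one node. Thus $\|\Delta\|\lesssim r$, and \eqref{eq:goal} holds with $\delta'=\beta^{(0)}-\beta^S$.

\step{Step 3: Lower bound.}
Let $t$ attain the maximum that defines $\eps_0$, and put $\rho=(\eps_0\wedge1)/2$. Then $n(U_0)\le tL/\rho^2$, so Proposition~\ref{prop:peel} applies with $J=0$. In that construction all designs are $N(0,I_p)$ and $\beta^{(k)}=\pi_0(k)\beta^{(0)}$. The pooled score at $a\beta^{(0)}$ is parallel to $\beta^{(0)}$. Since $\mu$ is increasing, the score vanishes at some $a\in[\min_{k\in S}\pi_0(k),1]$. Hence $\|\beta^S-\beta^{(0)}\|_1\le D(S)$, and Assumption~\ref{as:pool} holds. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

For $a_0\ge a_1\ge a_2\ge0$ and $0=b_0\le b_1\le b_2$,
\begin{equation}\label{eq:lattice}
\min_j(a_j\vee b_j)=a_2\vee(a_1\wedge b_2)\vee(a_0\wedge b_1).
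\end{equation}
Also $\max_{1\le t\le s}\{\sqrt{tL/n}\wedge(h/\sqrt t)\}\asymp\Phi(h,n)$. The upper bound is immediate, and the lower bound follows by taking the integer in $[1,s]$ nearest to $h\sqrt{n/L}$. Applying these facts to the target, its cluster and the set of all facilities gives \eqref{eq:e0}.

For \eqref{eq:e1}, divide the facilities into three parts: the target, the rest of its cluster, and all others. Their fragmentations are at most $0$, $\omega_1$ and $\omega_1\vee\omega_2$. The last is at most $\omega_1$ if there are only two clusters. Use as candidates for $S$ the target, the larger of the first two parts, and the largest of all three. Their sample sizes are at least $n_0$, $N_{\mathcal C}/2$ and $N/3$. Now apply \eqref{eq:lattice} with $b_1=(d_{\mathcal C}/\sqrt t)\vee\omega_1$ and $b_2=(d_{\mathcal A}/\sqrt t)\vee\omega_1\vee\omega_2$, omitting $\omega_2$ in the case of two clusters.

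For the converse, note that $\eps\ge\eps_0$ and take $t=s$. A set with two or more facilities contains a source, so its fragmentation is at least $\omega_1$. Any other set has $n(S)\le n_0$. A set that meets two clusters meets one without the target, so its fragmentation is at least $\omega_2$. Any other set has $n(S)\le N_{\mathcal C}$. Hence $\eps(s)$ is at least each of the last two terms of \eqref{eq:e1}. \qed

\begin{remark}[Unknown sparsity, radii or labels]
Assume case (i) and $n_0\ge2$. Let $\mathcal L$ be a finite list of pairs $(s,\bd)$ with $H$-level hierarchies, at least one of which satisfies \eqref{eq:class}. Hold out $\lfloor n_0/2\rfloor$ target observations. This increases each $\eps$ by a factor of at most $\sqrt2$. Compute $\hat\beta$ for each pair, project it onto the ball of radius $\kappa$, and select the one with the smallest held-out loss.

For fixed $w$ in that ball, $\ell(w;x,y)-\ell(\beta^{(0)};x,y)$ has mean of order $\|w-\beta^{(0)}\|^2$ and sub-exponential norm $O(\|w-\beta^{(0)}\|)$. Bernstein's inequality and a union bound show that, with probability at least $1-p^{-1}-\alpha$, the selected estimator has error
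\[
O\Bigl(\eps+\sqrt{\log(2|\mathcal L|/\alpha)/n_0}\Bigr),
\]
where $\eps$ belongs to the best pair in $\mathcal L$ that satisfies \eqref{eq:class}.
\end{remark}

\end{document}
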